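# The Square Ratio Loss Revisited: A Counterexample and a Short Proof of the Corrected Local Minimum Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

The square ratio loss of ConCerNet (Zhang et al., 2023) learns a conserved quantity from trajectories. The main theorem of that work says that, under three assumptions, a function of the invariant is a local minimum of the integral loss along every perturbation with zero conditional mean. We show that **the theorem is false as stated**, already for a linear invariant in three dimensions and arbitrarily small neighborhoods. We then prove a corrected theorem in two steps: (i) one Taylor expansion writes the second variation as a weighted mean square of the perturbation; (ii) a perfect square bounds the weight. The correction removes one original assumption and adds a condition that is also necessary, so it covers every instance in which the original statement is true. If the numerator of the loss is an average instead of an integral, the same proof needs no added condition.

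## 1. Introduction

A conserved quantity is constant along each trajectory and varies between trajectories. Zhang et al. (2023) turn this observation into the square ratio loss, and support it with a local minimum theorem (their Theorem 4.9, hereafter the *original theorem*). Their argument inserts pairs of needle perturbations, splits the loss over four regions, and compares four second-order terms through a case distinction. This suggests a first question:

> **Q1:** *Is there a short argument that treats all perturbations at once?*

There is, and it exposes a missing hypothesis. A perturbation raises the numerators of the loss only near its own levels of the invariant, but it raises the denominators everywhere. If those levels occupy little volume, the loss goes down. The original theorem therefore cannot be proved as printed, which leads to a second question:

> **Q2:** *Exactly when does its conclusion hold?*

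Our contributions are the following.

1. We give a **two-step proof** of a corrected theorem for all square integrable perturbations (Theorem 4.3). It uses Taylor's formula and dominated convergence, and no result of Zhang et al. The whole proof is Appendix A.1.
2. We give a **counterexample** that satisfies every hypothesis of the original theorem (Proposition 5.1).
3. We show that the correction **loses no true case** of the original theorem (Proposition 4.7).
4. We recover the original conclusion for **sufficiently small neighborhoods** in dimensions one and two, and along each fixed direction in any dimension (Corollary 4.8).

## 2. Background and Related Work

### 2.1 Learning Conserved Quantities

Ha and Jeong (2021) learn an invariant by reducing its variance within trajectories, with a second term that prevents collapse to a constant. Ray (2026) uses a normalized variance for this purpose. The loss, function classes and assumptions studied here are due to Zhang et al. (2023), as is the plan of showing that the first variation vanishes and the second is positive. We know of no other proof of their theorem and of no earlier correction.

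### 2.2 Normalization in Spectral Clustering

The closest phenomenon we know is due to von Luxburg, Belkin and Bousquet (2008). The limiting unnormalized graph Laplacian is multiplication by the degree function minus an integral operator. Spectral clustering can fail when the relevant eigenvalues reach the minimum degree, and normalizing by the degree removes this obstruction. The volume of a preimage plays the role of the degree below, and our averaged loss uses the same normalization. We do not use their theorems.

## 3. Proposed Method: A Single Second Variation

Throughout, $\mathcal X\subset\mathbb R^n$ is compact and convex with volume $|\mathcal X|>0$, the invariant $g:\mathcal X\to\mathbb R$ is non-constant and continuously differentiable, and $\epsilon>0$. Let $x,x'$ be independent and uniform on $\mathcal X$. We write $f=f(x)$ and $f'=f(x')$; a prime never denotes a derivative. The symbol $\mathbb E'$ averages over $x'$, and $\mathbb E$ over both points.

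Put
$$\chi=\mathbf 1\{|g-g'|\le\epsilon\},\qquad p(x)=\mathbb E'\chi .$$
Thus $p(x)$ is the relative volume of the *preimage* $\{x':|g(x)-g(x')|\le\epsilon\}$ of the *anchor* $x$. Let $R=\operatorname{Lip}(g)\operatorname{diam}\mathcal X$. Shrinking $\mathcal X$ toward $x$ by the factor $\min(1,\epsilon/R)$ gives a subset of this preimage, so
$$p\ge\min(1,\epsilon/R)^n.\tag{1}$$

For either of the bounded kernels $k(x,x')=\chi$ and $k(x,x')=\chi/p(x)$, and non-constant $f\in L^2(\mathcal X)$, set
$$\mathcal L_k(f)=\mathbb E\frac{N_f}{D_f},\qquad N_f=\mathbb E'[k\,(f-f')^2],\qquad D_f=\mathbb E'(f-f')^2.\tag{2}$$

Let $h$ be a non-constant Lipschitz function of $g$. Adding a constant to $h$ changes neither the loss nor the assumptions below, so we always take $\mathbb Eh=0$. Write
$$\sigma^2=\mathbb Eh^2,\qquad D=D_h=h^2+\sigma^2,\qquad M=\max D,\qquad \Delta=h-h'.$$

### 3.1 Step 1: Expanding the Loss

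For every $u\in L^2(\mathcal X)$ with $\mathbb E[u\mid g]=0$, we show that
$$\mathcal L_k(h+\delta u)=\mathcal L_k(h)+\delta^2\,\mathbb E[Wu^2]+o(\delta^2),\qquad W=A+B-c,\tag{3}$$
where
$$A=\mathbb E'\!\left[k\left(\frac1D\Big(1-\frac{2h\Delta}{D}\Big)^2-\frac{\Delta^2}{D^2}\right)\right],\qquad B=\mathbb E'\frac{k(x',x)}{D'},\qquad c=\mathbb E\frac{k\Delta^2}{D^2}.$$
The weight $W$ is a bounded function of $g$. Here $A$ is the cost of moving a point in its role as an anchor, and $B$ is the cost of moving it inside the preimages of other anchors. The constant $c$ is the gain from enlarging all the denominators.

### 3.2 Step 2: Bounding the Weight

Let $m=\mathbb E'k$. Under the first two assumptions of Zhang et al., the square in $A$ is at least $4/9$, and we obtain
$$A\ge\frac{m}{5M},\qquad c<\frac{\mathbb Em}{5M}.\tag{4}$$
Hence $W$ is positive wherever $m$ is not much smaller than its mean.

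## 4. Theory

**Definition 4.1.** The **integral square ratio loss** of Zhang et al. is
$$\mathcal L_{ISR}(f)=\int_{\mathcal X}\frac{\int_{\mathcal X}\chi(x,x')\,(f(x)-f(x'))^2\,dx'}{\int_{\mathcal X}(f(x)-f(x'))^2\,dx'}\,dx=|\mathcal X|\,\mathcal L_\chi(f).$$
The **averaged loss** is $\mathcal L_{\chi/p}$. Its numerator is the mean of $(f-f')^2$ over the preimage.

**Definition 4.2.** Let $\mathcal F_{inj}(g)$ consist of the square integrable functions of $g$, and let
$$\mathcal F_{skew}(g)=\{u\in L^2(\mathcal X):\mathbb E[u\mid g]=0\}.$$
A loss $\mathcal L$ has a **directional local minimum** at $h\in\mathcal F_{inj}(g)$ if, for each nonzero $u\in\mathcal F_{skew}(g)$, we have $\mathcal L(h+\delta u)>\mathcal L(h)$ whenever $|\delta|>0$ is small enough.

We can now state the main result. Its assumptions follow it, and all proofs are in Appendix A.

**Theorem 4.3.** *Let $h\in\mathcal F_{inj}(g)$ and $\epsilon>0$ satisfy Assumptions 4.4 and 4.5.*

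*(i) The loss $\mathcal L_{ISR}$ has a directional local minimum at $h$ provided that, for $k=\chi$,*
$$\text{no nonzero }u\in\mathcal F_{skew}(g)\text{ vanishes almost everywhere on }\{W>0\}.\tag{$*$}$$
*Condition $(*)$ holds whenever every preimage has at least one sixth of the mean preimage volume, that is, $p\ge\mathbb Ep/6$.*

*(ii) The averaged loss has a directional local minimum at $h$, with no further condition.*

**Assumption 4.4.** There are constants $C_1,\tilde C_1$ such that $|h-h'|\le C_1|g-g'|$ and $|g-g'|\le\tilde C_1|h-h'|$ for all $x,x'$.

**Assumption 4.5.** With $C_2=\max D/\min D$, we have $\epsilon<\sqrt{D(x)}\big/\big(C_1\sqrt{5C_2}\big)$ for all $x$.

**Remark 4.6.** These are Assumptions 4.10 and 4.11 of Zhang et al. The original theorem asserts the conclusion of (i) with $(*)$ replaced by their Assumption 4.12, which reads
$$C_1\epsilon\,\frac{\mathbb E'[\chi\Delta]}{\mathbb E'[\chi\Delta^2]}<|\mathcal X|\qquad\text{for all }x.\tag{5}$$
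Our proof does not use (5), and Section 5 shows that (5) does not suffice.

Condition $(*)$ cannot be weakened, even in the borderline case where the second variation vanishes.

**Proposition 4.7.** *Suppose that Assumptions 4.4 and 4.5 hold and $(*)$ fails. Then some $u\in\mathcal F_{skew}(g)$ satisfies $\mathcal L_{ISR}(h+\delta u)<\mathcal L_{ISR}(h)$ for arbitrarily small $\delta>0$.*

One may also read the original assumptions qualitatively, as saying that $\epsilon$ is small. The following statements are then true.

**Corollary 4.8.** *Fix $\mathcal X,g,h$ satisfying Assumption 4.4.*

*(i) If $n\le2$, then $\mathcal L_{ISR}$ has a directional local minimum at $h$ for all sufficiently small $\epsilon$.*

*(ii) For any $n$ and any nonzero $u\in\mathcal F_{skew}(g)$, there is $\epsilon_0(u)>0$ such that $\delta=0$ is a strict local minimum of $\delta\mapsto\mathcal L_{ISR}(h+\delta u)$ for all $\epsilon<\epsilon_0(u)$.*

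## 5. Counterexamples

### 5.1 Mass Conservation with Three Species

Take the total mass of three species as the invariant:
$$\mathcal X=\{x\in[0,\infty)^3:x[1]+x[2]+x[3]\le15\},\qquad g=\frac{x[1]+x[2]+x[3]}{15},\qquad h=g-\frac34 .$$

**Proposition 5.1.** *For every $0<\epsilon\le1/50$, these data satisfy Assumptions 4.4 and 4.5 and inequality (5). The function $u=(x[1]-x[2])\mathbf 1\{g\le\epsilon\}$ is a nonzero member of $\mathcal F_{skew}(g)$, and*
$$\mathcal L_{ISR}(h+\delta u)<\mathcal L_{ISR}(h)\qquad\text{for all sufficiently small }|\delta|>0.$$

The original theorem is therefore false, and Corollary 4.8(i) does not extend to $n=3$. The size of the simplex serves only to meet (5), whose left side is unchanged by dilation of the state space.

### 5.2 Other Dimensions

With its explicit bounds on $\epsilon$, the original theorem fails in every dimension $n\ge1$. Take $\epsilon=1/50$ and
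$$\mathcal X=[-200,200]\times[0,1]^{n-1},\qquad g_\rho=\big((x[1]/200)^2+\rho\big)^{1/6},\qquad h=g_\rho-\mathbb Eg_\rho .$$
Appendix A.2 shows that this is a counterexample for all small $\rho>0$.

## 6. Discussions

### 6.1 Comparison with the Original Argument

Appendix A.3 of Zhang et al. fixes the preimage $\overline g$ of the perturbed level, and then uses it as the preimage of every anchor. Their first two second-order terms correspond to our $-c$ and $B$. In comparing them, they use the single volume $|\overline g|$ for both, although $c$ involves the preimages of all anchors. This is the step that Proposition 5.1 breaks.

Their needle pairs also require a level set of positive volume, which the example of Section 5.1 does not have. Formula (3) applies directly to every $u$, so it replaces both the needles and the four regions. Keeping the square in $A$ intact removes the case distinction, and with it assumption (5) and its separate justification.

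### 6.2 The Integral Loss vs. the Training Loss

In the discrete loss used to train ConCerNet, the numerator of every anchor has the same number of terms. The averaged loss keeps this equal weighting, while $\mathcal L_{ISR}$ does not. Our counterexample thus concerns the integral surrogate and does not contradict the experiments of Zhang et al. Our positive results concern directions in $\mathcal F_{skew}(g)$ and make no claim about the convergence of gradient descent.

## 7. Conclusion

Along perturbations with zero conditional mean, the second variation of the square ratio loss is multiplication by an explicit weight. Its sign refutes the original theorem, gives a short proof of the corrected one, and decides exactly when the original conclusion holds. For the averaged loss, two of the three original assumptions already make the weight positive.

## A. Supplementary Proofs

### A.1 Proof of Theorem 4.3

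**Step 1: the expansion (3).** By scaling, assume $\mathbb Eu^2=1$, and put $f=h+\delta u$. Since $u$ is orthogonal to every bounded function of $g$, the terms linear in $u'$ drop out of (2):
$$D_f=f^2+\sigma^2+\delta^2,\qquad N_f=\mathbb E'[k(f-h')^2]+\delta^2\,\mathbb E'[k\,u'^2].$$
Hence
$$\mathcal L_k(f)=\mathbb E\big[k\,\Phi(h+\delta u,\delta^2)\big]+\delta^2\,\mathbb E\frac{k\,u'^2}{D_f},\qquad \Phi(z,s)=\frac{(z-h')^2}{z^2+\sigma^2+s}.$$
As $D_f\ge\sigma^2$, the last expectation tends to $\mathbb E[k\,u'^2/D]=\mathbb E[Bu^2]$ by dominated convergence. Taylor's formula gives
$$\Phi(h+\delta u,\delta^2)=\frac{\Delta^2}{D}+\delta u\,\Phi_z(h,0)+\delta^2u^2\left(\frac1D\Big(1-\frac{2h\Delta}D\Big)^2-\frac{\Delta^2}{D^2}\right)-\delta^2\frac{\Delta^2}{D^2}+\delta^2r_\delta,$$
where $r_\delta\to0$ pointwise. The derivatives $\Phi_{zz}$ and $\Phi_s$ are bounded on $\mathbb R\times[0,1]$, uniformly in $x'$. Thus $|r_\delta|\le C(1+u^2)$ for $|\delta|\le1$, and $\mathbb E[kr_\delta]\to0$.

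Multiply the expansion by $k$ and take expectations. The linear term vanishes because $k\,\Phi_z(h,0)$ is a bounded function of $(g,g')$. What remains is (3).

**Step 2: the bounds (4).** By Assumption 4.4, $h$ is continuous and non-constant. It has mean zero on a connected set, so it vanishes somewhere and $\min D=\sigma^2$. Also $M\ge\mathbb ED=2\sigma^2$. Wherever $k\ne0$, Assumptions 4.4 and 4.5 give
$$\Delta^2\le C_1^2\epsilon^2<\frac{\sigma^4}{5M}\le\frac{\sigma^2}{10}.$$
Since $D\ge\sigma^2$ and $D\ge2|h|\sigma$, it follows that
$$\frac{\Delta^2}{D^2}<\frac1{5M},\qquad\Big|\frac{2h\Delta}{D}\Big|\le\frac{|\Delta|}\sigma<\frac13.\tag{6}$$
Therefore $c<\mathbb Em/(5M)$ and $A\ge(\frac49-\frac15)m/M\ge m/(5M)$, which is (4).

**Conclusion.** For $k=\chi/p$ we have $m=1$ and $B\ge0$. So $W>0$ by (4), and (3) proves (ii).

For $k=\chi$, assume $(*)$ and let $0\ne u\in\mathcal F_{skew}(g)$. Since $W$ is a function of $g$, the function $u\mathbf 1\{W\le0\}$ lies in $\mathcal F_{skew}(g)$, so it is zero by $(*)$. Hence $\mathbb E[Wu^2]>0$, and (3) gives the directional local minimum. Finally, $m=p$ and $B\ge p/M$, so
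$$W>\frac{6p-\mathbb Ep}{5M}.$$
Thus $p\ge\mathbb Ep/6$ implies $(*)$. ∎

### A.2 Proof of Proposition 5.1

Here $k=\chi$. The variable $g$ has density $3t^2$ on $[0,1]$, so
$$\mathbb Eh=0,\qquad\sigma^2=\tfrac3{80},\qquad D=\big(g-\tfrac34\big)^2+\tfrac3{80},\qquad M=\tfrac35 .$$

**The hypotheses hold.** Assumption 4.4 holds with both constants equal to $1$. Assumption 4.5 reads $\epsilon^2<\sigma^4/(5M)=3/6400$, which holds for $\epsilon\le1/50$.

For (5), fix $x$ and write $[g-\epsilon,g+\epsilon]\cap[0,1]=[b-\ell,b]$, where $\epsilon\le\ell\le b$. Then $p\le3b^2\ell$. On the right half $J$ of this interval the density is at least $3b^2/4$, and $\int_J(g-t)^2dt\ge|J|^3/12=\ell^3/96$. Hence
$$\mathbb E'[\chi\Delta^2]\ge\frac{3b^2\ell^3}{384}\ge\frac{\epsilon^2p}{384}.$$
Since $|\mathbb E'[\chi\Delta]|\le\epsilon p$, the left side of (5) is at most $384$ in absolute value. The right side is $15^3/6=562.5$.

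**The weight is negative near the origin.** Consider first the anchors with $0.65\le g\le0.85$. They have probability $0.85^3-0.65^3>1/3$ and satisfy $D\le1/20$. The density exceeds $1$ on $[0.63,0.87]$, so these anchors have $\mathbb E'[\chi\Delta^2]\ge2\epsilon^3/3$. Thus
$$c\ge\tfrac13\cdot400\cdot\tfrac23\,\epsilon^3>88\epsilon^3 .$$

Now let $g(x)\le\epsilon$. The preimage of $x$ lies in $\{g\le2\epsilon\}$. This set has probability $8\epsilon^3$, and on it $D\ge0.71^2>1/2$. By (6), $A\le2(4/3)^2p\le4p$, and also $B\le2p$. Consequently
$$W\le48\epsilon^3-88\epsilon^3=-40\epsilon^3\qquad\text{on }\{g\le\epsilon\}.$$

Exchanging $x[1]$ and $x[2]$ preserves $g$ and the measure, and changes the sign of $u$. So $\mathbb E[u\mid g]=0$. As $\mathbb E[Wu^2]<0$, formula (3) completes the proof. ∎

**The example of Section 5.2.** The estimates above use only the law of $g$ and the inequality $|\mathcal X|>384$. The function $g_0=|x[1]/200|^{1/3}$ has the same law, and $|\mathcal X|=400$. So the estimates hold for $g_0$, with a uniform margin.

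As $\rho\to0$, the smooth functions $g_\rho$ converge uniformly to $g_0$. Since $g_0$ has a bounded density, the corresponding kernels satisfy $\sup_x\mathbb E'|\chi_\rho-\chi_0|\to0$. Hence $\sigma$, $M$, $W$ and the left side of (5) converge uniformly, all denominators being bounded away from zero.

For small $\rho$, the hypotheses therefore hold and $W<0$ on $\{g_0\le\epsilon\}$. The function $u=x[1]\mathbf 1\{g_0\le\epsilon\}$ is odd in $x[1]$ while $g_\rho$ is even, so $u\in\mathcal F_{skew}(g_\rho)$. By (3), the loss decreases along $u$. ∎

### A.3 Proof of Proposition 4.7

Write $\mathcal L=\mathcal L_\chi$ and $Z=\{W\le0\}$. Let $V$ be the space of those $u\in\mathcal F_{skew}(g)$ that vanish almost everywhere outside $Z$. It is closed in $L^2$, and it is nonzero because $(*)$ fails. We show that adding a narrow spike from $V$ lowers the loss, and then apply Baire's theorem.

**Spikes.** There are $u_j\in V$ with $\mathbb Eu_j^2=1$ such that the sets $S_j=\{u_j\ne0\}$ satisfy $P(S_j)\to0$.

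Indeed, $Z$ is a union of level sets of $g$. If one of them has positive volume, normalize the difference of the indicators of two small disjoint subsets of it with equal volume. These are the needle pairs of Zhang et al. Otherwise the measure $I\mapsto P(Z\cap\{g\in I\})$ has no atoms. Take $0\ne v\in V$, split the range of $g$ into $j$ equal intervals, and normalize any nonzero piece $v\mathbf 1\{g\in I\}$.

**Effect of a spike.** Fix $u\in V$ and $t,\delta>0$. Put
$$f=h+\delta u,\qquad f_j=f+\delta t\,u_j,\qquad\tau=\delta^2t^2,\qquad K_j=\mathbb E'[\chi\,u_j'^2]\in[0,1].$$
Outside $S_j$ we have
$$N_{f_j}=N_f+\tau K_j+2\delta t\,\mathbb E'[\chi f'u_j'],\qquad D_{f_j}=D_f+\tau+2\delta t\,\mathbb E[fu_j].$$
Both cross terms are at most $2\delta t\,(\mathbb E[f^2\mathbf 1_{S_j}])^{1/2}$ in absolute value, which tends to $0$. The ratios $N_{f_j}/D_{f_j}$ and $(N_f+\tau K_j)/(D_f+\tau)$ lie in $[0,1]$ everywhere, and their denominators are at least $\sigma^2$. Since $P(S_j)\to0$, their expectations differ by some $e_j\to0$. That is,
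$$\mathcal L(f_j)=\mathcal L(f)+\tau\,\mathbb E\frac{K_j-N_f/D_f}{D_f+\tau}+e_j.\tag{7}$$

Now let $\delta\to0$. By bounded convergence and $0\le K_j\le1$, the expectation in (7) differs by $o(1)$, uniformly in $j$, from
$$\mathbb E[K_j/D]-c=\mathbb E[(W-A)u_j^2]\le-\inf A .$$
By (1) and (4), $\inf A>0$. Moreover, (3) gives $\mathcal L(f)\le\mathcal L(h)+o(\delta^2)$, because $u\in V$. Hence for every sufficiently small $\delta>0$ there is a $j$ with $\mathcal L(f_j)<\mathcal L(h)$.

**Baire's theorem.** Since $t>0$ was arbitrary, each of the sets
$$G_i=\{u\in V:\mathcal L(h+\delta u)<\mathcal L(h)\text{ for some }0<\delta<1/i\}$$
is dense in $V$. Each is also open. Indeed, along any sequence in $V$ that converges in $L^2$ and almost everywhere, the ratios in (2) converge almost everywhere and stay in $[0,1]$. Passing to subsequences shows that $u\mapsto\mathcal L(h+\delta u)$ is continuous.

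A countable intersection of dense open subsets of a nonempty complete metric space is nonempty. Any $u\in\bigcap_iG_i$ has the required property. ∎

### A.4 Proof of Corollary 4.8

The numbers $\sigma$ and $M$ do not depend on $\epsilon$, and Assumption 4.5 holds for small $\epsilon$. By Appendix A.1, we then have $W\ge p/M-c$. Since $\Delta=0$ whenever $g=g'$,
$$c\le\frac{C_1^2\epsilon^2}{\sigma^4}\,P\big(0<|g-g'|\le\epsilon\big)=o(\epsilon^2).$$

(i) If $n\le2$ and $\epsilon\le R$, then (1) gives $p\ge(\epsilon/R)^2$. So $W>0$ everywhere for small $\epsilon$, and $(*)$ holds.

(ii) Split the range of $g$ into $\lceil R/\epsilon\rceil$ intervals $I$ of length at most $\epsilon$. On $\{g\in I\}$ we have $p\ge P(g\in I)$, so $\mathbb E[1/p]\le\lceil R/\epsilon\rceil$. The Cauchy–Schwarz inequality $(\mathbb E|u|)^2\le\mathbb E[pu^2]\,\mathbb E[1/p]$ then gives
$$\mathbb E[Wu^2]\ge\frac{(\mathbb E|u|)^2}{M\lceil R/\epsilon\rceil}-o(\epsilon^2)\,\mathbb Eu^2 .$$
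This is positive for small $\epsilon$, and (3) applies. ∎
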